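# Nudging makes Bayesian filtering robust to misspecified dynamics whenever any method can

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nudging modifies a state space model by moving its states towards higher likelihood. It is known to increase the Bayesian evidence, but its purpose is to recover the filter of the true system when the assumed dynamics are wrong. We determine when this can be done, for small model errors and long time averages, with an arbitrary Feller kernel on a compact state space. As the model error vanishes, the best worst-case filtering error of any algorithm converges to the largest gap between Kunita's minimal and maximal stationary filters. When this gap is zero, one fixed random search nudging scheme recovers the true filter. Hence nudging is robust whenever any algorithm is. For a fixed stationary true system, the same scheme needs only detectability. We assume no mixing, no transition density and no forgetting of the prior, and we cover models whose Bayesian filter fails under arbitrarily small errors. The proofs show that, in this limit, the evidence certifies the accuracy of a filter if and only if the model is detectable.

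## 1 Introduction

### 1.1 State space models

A state space model (SSM) consists of a prior $\pi_0$, a Markov kernel $K$ for a hidden state $X_t$, and a conditional probability density function (pdf) $g(y|x)$ for the observations $Y_t$. Its filter is the law of $X_t$ given $Y_{1:t}$. In applications the kernel is never exact, so a new error enters the filter at every step. These errors can accumulate however small each of them is.

### 1.2 Model misspecification

Existing results on long-time robustness concern models that damp errors by themselves. Le Gland and Oudjane [1] and Chigansky and van Handel [2] assume mixing. Budhiraja and Kushner [3] obtain convergence of time averages when the signal and the filter have a unique joint invariant law, which van Handel [4] verifies for aperiodic positive Harris signals. González, Akyildiz, Crisan and Míguez [5] bound the error when prediction and update are jointly contractive. Del Moral and Gerber [6] allow non-compact spaces and unstable kernels under a local minorisation condition. They also show that weak nudging changes the filters of their models only slightly.

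Nudging is intended for models that do not correct themselves. Akyildiz and Míguez [7] defined it as any operation that increases the likelihood of a state, such as a gradient step or a random search. González et al. [8] regarded it as a modification of the kernel and proved that, for a fixed data record, some choice of step sizes increases the Bayesian evidence.

This leaves open whether the nudged filter is close to the true one. The nudged evidence uses each observation twice, and it is largest for a model that ignores the dynamics. A bound on the posterior error by the difference of evidences is proposed in [8, Section 3.3], but it cannot hold without further assumptions: the evidence does not see the dynamics of an independent unobserved coordinate. To our knowledge, the models that admit a robust filter of any kind have not been characterised either.

### 1.3 Contributions

- We compute the limit, for small model error, of the minimax filtering error over all algorithms (Theorem 3.1).
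- We prove that this limit is zero if and only if one particular nudging scheme is robust (Theorem 3.2). The scheme is the same for all kernels.
- For a fixed stationary true system, we prove that detectability alone makes the nudged filter converge to the true filter as the model improves (Theorem 3.3).
- We bound the nudged evidence explicitly, for every true signal and every assumed kernel (Theorem 3.4), and determine exactly when the evidence certifies the filter (Theorem 3.6).

Several ingredients are known. Occupation measures of filters are used in [3, 4, 9], and relative entropy in [10]. Our notion of detectability is modelled on [11]. Rare restarts underlie the fixed-share forecaster [12] and sensor resetting [13]. Least favourable priors are classical; see [14] for relative entropy. The step specific to nudging is Lemma B.1. It shows that moves which never lower the likelihood can imitate a restart at a cost that does not grow with the time horizon.

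### 1.4 Outline of the paper

Section 2 states the problem. Section 3 presents the nudging scheme and the main results. Section 4 gives examples and Section 5 concludes. The longer proofs are in Appendices A–D.

### 1.5 Summary of notation

- $(\mathcal X,d)$ is a compact metric space of diameter at most 1, and $\mathcal P$ is its compact set of probability measures with the weak topology. We write $\mu(f)=\int f\,d\mu$ and $\mu K=\int K(x,\cdot)\,\mu(dx)$. A point $x$ in place of a measure stands for $\delta_x$.
- $W$ is the Wasserstein distance of order 1. It is jointly convex and is bounded by the total variation distance $\sup_A|\mu(A)-\nu(A)|$. Relative entropy is denoted $\mathrm{KL}$.
- We fix a dense sequence $\phi_k$ in $C(\mathcal X;[0,1])$ and put $\|m\|^2=\sum_{k\ge1}2^{-k}m(\phi_k)^2$. This norm comes from an inner product, metrises $\mathcal P$, and gives $\mathcal P$ diameter at most 1. Whether an error tends to zero does not depend on the choice of the $\phi_k$.

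## 2 Background and problem statement

### 2.1 State space models

Given the signal, the observations are independent and $Y_t$ has pdf $g(\cdot|X_t)$ with respect to a $\sigma$-finite measure $\lambda$ on a standard Borel space. We write $g_t=g(Y_t|\cdot)$. The following assumption holds throughout.

**Assumption 1.**

i) The kernel $K$ is Feller.

ii) For each $y$, the function $g(y|\cdot)$ is continuous and positive. With $\bar g(y)=\max_x g(y|x)$ and $\ell(y)=\log\big(\bar g(y)/\min_x g(y|x)\big)$,
$$B:=\int \bar g\,(1+\ell)\,d\lambda<\infty .$$

iii) There is $c>0$ such that, for all $x,u,v\in\mathcal X$,
$$\int \mathbf 1\{g(y|u)\ge g(y|v)\}\,g(y|x)\,\lambda(dy)\ge 2c .$$

**Remark 1.** Conditions ii) and iii) hold when $Y_t=h(X_t)+V_t$, with $h$ continuous and $V_t$ nondegenerate Gaussian or scalar logistic. The set in iii) is then the whole space or a half-space whose boundary is at bounded distance from $h(x)$. They also hold for every positive continuous likelihood on a finite alphabet.

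### 2.2 Bayesian filter

Let $\mathbb P^\mu$ be the law of the model $(\mu,K,g)$. Its filter is $\pi^\mu_t$ and its evidence, the pdf of $Y_{1:n}$, is $p_n^\mu$. We compare two priors through
$$D_n(\mu,\nu)=\mathrm{KL}(p_n^\mu\,\|\,p_n^\nu),\qquad S_n(\mu,\nu)=\frac1n\sum_{t=1}^n\mathbb E^\mu\|\pi_t^\mu-\pi_t^\nu\|^2 .$$

**Definition 1.** The model is *detectable* if $S_n(\mu,\nu)\to0$ whenever $\mu$ and $\nu$ give the same law to the observation sequence.

Nothing is required of priors that the data can distinguish. In particular, the filter need not forget a wrong prior.

Two quantities measure the lasting value of knowing the initial state. The first is built from
$$\Gamma_t(\mu)=\mathbb E^\mu\|\pi_t^{X_0}-\pi_t^\mu\|^2 .$$
If $\mu K=\mu$, then $\Gamma_t(\mu)$ decreases to a limit $\Gamma(\mu)$ (Lemma D.1), and we set
$$\Gamma^*=\sup_{\mu K=\mu}\Gamma(\mu).$$
By martingale convergence in the two-sided stationary model,
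$$\Gamma(\mu)=\mathbb E\,\Big\|\mathbb P\Big(X_0\in\cdot\,\Big|\bigcap_n\sigma(Y_{\le0},X_{\le-n})\Big)-\mathbb P(X_0\in\cdot\,|\,Y_{\le0})\Big\|^2 .$$
The two conditional laws are Kunita's maximal and minimal stationary filters [9]. Whether they coincide is a central question in the ergodic theory of filtering [15].

The second quantity is the capacity of the channel from $X_0$ to the observations,
$$C_n=\max_{\mu\in\mathcal P}\int D_n(x,\mu)\,\mu(dx),\qquad C^*=\lim_n \frac{C_n}n=\inf_n\frac{C_n}n .$$
The integral is the mutual information $I(X_0;Y_{1:n})$. The chain rule and data processing give $C_{n+k}\le C_n+C_k$, so the limit exists.

### 2.3 Model assessment: filtering error and Bayesian evidence

Let $\mathcal T_\varepsilon$ be the set of laws $\mathbb P$ whose signal has an arbitrary initial law and transition kernels satisfying
$$W\big(K_t^*(x_{0:t-1},\cdot),K(x_{t-1},\cdot)\big)\le\varepsilon .$$
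The true dynamics may thus depend on time and on the past. The observation model is correct. Similarly, a Markov kernel $\hat K$ is *$\varepsilon$-close* to $K$ if $\sup_xW(\hat K(x,\cdot),K(x,\cdot))\le\varepsilon$. It need not be Feller.

Let $\xi_t^*$, $\pi_t^*$ and $p_T^*=\prod_{t\le T}\xi_t^*(g_t)$ be the predictive law, the filter and the evidence of $\mathbb P$. Convexity of $W$ gives, for all observation values,
$$W(\xi_t^*,\pi_{t-1}^*K)\le\varepsilon. \tag{1}$$
It also shows that the law of the process from time $s$ onwards, given $X_{0:s}$ or given $Y_{1:s}$, is again in $\mathcal T_\varepsilon$.

An *algorithm* is a sequence $\hat\pi_t\in\mathcal P$ of measurable functions of $Y_{1:t}$ and of independent auxiliary randomness. We define its filtering error and, if it also produces an evidence $\hat p_T$, its evidence deficit by
$$\mathcal E_T=\frac1T\sum_{t=1}^T\mathbb E\|\hat\pi_t-\pi_t^*\|^2,\qquad \mathcal D_T=\frac1T\,\mathbb E\log\frac{p_T^*}{\hat p_T}.$$
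Expectations are under the true law $\mathbb P$.

### 2.4 Problem statement

The worst-case long-run error of an algorithm is
$$\mathcal R_\varepsilon(\hat\pi)=\limsup_{T\to\infty}\ \sup_{\mathbb P\in\mathcal T_\varepsilon}\mathcal E_T .$$
We ask how small it can be made as $\varepsilon\to0$, and when nudging makes it vanish. The horizon tends to infinity before the model error tends to zero.

## 3 Nudging schemes

### 3.1 Random search nudging

**Definition 2.** Let $\gamma\in(0,1)$ and $\nu\in\mathcal P$. The nudge $A_t^{\gamma,\nu}(x,\cdot)$ leaves $x$ unchanged with probability $1-\gamma$. With probability $\gamma$ it draws $u\sim\nu$, and it moves $x$ to $u$ if $g_t(u)\ge g_t(x)$.

This is a version of the random search in [7], with a single proposal drawn independently of the state. As in [8], we apply it after the assumed kernel $\hat K$, which gives the nudged kernel $\hat KA_t^{\gamma,\nu}$. Unlike the maps in [8], the nudge is random.

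We let the evidence choose the proposal. Fix a dense sequence $(\nu_i)$ in $\mathcal P$ and weights $w_i>0$ that sum to 1. From an arbitrary prior, define
$$\xi_t^i=\pi_{t-1}^i\hat KA_t^{\gamma,\nu_i},\qquad \pi_t^i(f)=\frac{\xi_t^i(fg_t)}{\xi_t^i(g_t)},\qquad p_t^i=\prod_{s\le t}\xi_s^i(g_s).$$
The *nudged evidence* and the *nudged filter* are
$$p_t^\gamma=\sum_iw_ip_t^i,\qquad \pi_t^\gamma=\frac1{p_t^\gamma}\sum_iw_ip_t^i\,\pi_t^i. \tag{2}$$
They belong to a single nudged SSM in which $i$ is a static latent variable.

### 3.2 Robustness of the nudged filter

We first identify what any method can achieve.

**Theorem 3.1.** *The minimax error over all algorithms satisfies*
$$\lim_{\varepsilon\to0}\ \inf_{\hat\pi}\ \mathcal R_\varepsilon(\hat\pi)=\Gamma^*.$$
*The lower bound persists when the prior is known. For every algorithm, every $\pi_0$ and every $\varepsilon>0$, we have $\sup_{\mathbb P}\limsup_T\mathcal E_T\ge\Gamma^*$, where $\mathbb P$ ranges over the laws with prior $\pi_0$ and transition kernels within $\varepsilon$ of $K$ in total variation.*

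The proof is in Appendix D. The main result follows.

**Theorem 3.2.** *Let $\pi^\gamma$ be the nudged filter (2), with $\hat K=K$ and any prior. The following statements are equivalent.*

*(a) Robust filtering is possible: $\lim_{\varepsilon\to0}\inf_{\hat\pi}\mathcal R_\varepsilon(\hat\pi)=0$.*

*(b) The nudged filter is robust: $\lim_{\gamma\to0}\lim_{\varepsilon\to0}\mathcal R_\varepsilon(\pi^\gamma)=0$.*

*(c) The minimal and maximal filters coincide for every invariant law, that is, $\Gamma^*=0$.*

*(d) The model is detectable and $C^*=0$.*

When $\Gamma^*>0$, no algorithm serves all nearby systems at once. One may instead fix the true system and improve the model. Then the capacity condition is not needed.

**Theorem 3.3.** *Let the model be detectable and let the data be generated by $\mathbb P^\mu$, where $\mu K=\mu$. Then the error of the nudged filter satisfies*
$$\lim_{\gamma\to0}\ \lim_{\varepsilon\to0}\ \limsup_{T\to\infty}\ \sup\ \mathcal E_T=0,$$
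*where the supremum is over all assumed priors and all kernels $\hat K$ that are $\varepsilon$-close to $K$.*

Without nudging, both Theorem 3.3 and its version for models with $\Gamma^*=0$ are false (Proposition 4.1). We prove Theorems 3.2 and 3.3 in Section 3.4, after two results on the evidence.

### 3.3 The evidence of the nudged model

The next bound holds for model errors of any size. It says that the nudged model explains a long record about as well as the original model explains short windows of it.

**Theorem 3.4.** *Let the signal have any law and let $\hat K$ be any Markov kernel. Fix $i$ and $n$, let $q_n$ be the evidence of the model $(\nu_i,\hat K,g)$ without nudging, and put*
$$\Delta_s=\mathbb E\log\frac{p^*(Y_{s+1:s+n}\,|\,Y_{1:s})}{q_n(Y_{s+1:s+n})}.$$
*For every assumed prior and every $T$, the deficit of $p_T^\gamma$ satisfies*
$$\mathcal D_T\le\frac1{nT}\sum_{s=1}^T\Delta_s+\frac1n\Big(\log\frac1{c\gamma}+\frac Bc\Big)+\log\frac1{1-\gamma}+\frac{3nB+\log(1/w_i)}T. \tag{3}$$

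The proof is in Appendix B.

**Corollary 3.5.** *Fix $\gamma\in(0,1)$ and $\eta>0$. For all small enough $\varepsilon$ and all large enough $T$, the following bounds hold uniformly over assumed priors and over kernels $\hat K$ that are $\varepsilon$-close to $K$.*

*(a) For every $\mathbb P\in\mathcal T_\varepsilon$, we have $\mathcal D_T\le C^*+\log\frac1{1-\gamma}+\eta$.*

*(b) For $\mathbb P=\mathbb P^\mu$, with $\mu$ a fixed invariant law, we have $\mathcal D_T\le\log\frac1{1-\gamma}+\eta$.*

*Proof.* (a) The law of $Y_{s+1:s+n}$ given $Y_{1:s}$ is a mixture of its laws given $X_{0:s}$. Convexity of relative entropy and Lemma A.1 give
$$\Delta_s\le\max_xD_n(x,\nu_i)+\omega_n(\varepsilon),$$
where $\omega_n(\varepsilon)\to0$ as $\varepsilon\to0$. By Lemma A.2 and the continuity of $D_n$, some $i$ makes the maximum at most $C_n+1$. In (3), choose first $n$, then $i$, and finally $\varepsilon$ and $T$.

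(b) Use the normalisation (5) and put $H_n=-\mathbb E^\mu\log p_n^\mu$. By stationarity, the conditional entropies $H_{n+1}-H_n$ decrease to a limit $\bar H$. Hence
$$\Delta_s=\mathrm{KL}(p_n^\mu\|q_n)+H_n-(H_{s+n}-H_s)\le D_n(\mu,\nu_i)+\omega_n(\varepsilon)+H_n-n\bar H .$$
Here $H_n-n\bar H=o(n)$, and some $i$ gives $D_n(\mu,\nu_i)\le1$. Conclude as in (a). ∎

**Remark 2.** The nudged evidence is not a pdf. However, $\max\{g_t(x),g_t(u)\}\le g_t(x)+g_t(u)$, so its integral is at most $(1+\gamma)^T$. Normalising it therefore adds at most $\gamma$ to the deficit. Conversely, every pdf $\hat p_T$ satisfies $\sup_x\mathrm{KL}(p_T^x\|\hat p_T)\ge C_T\ge TC^*$. Thus, as $\varepsilon\to0$ and then $\gamma\to0$, the normalised nudged evidence attains the minimax deficit $C^*$ for every model that satisfies Assumption 1.

### 3.4 From the evidence to the filter

**Definition 3.** An algorithm is an *$\eta$-filter* if there are random measures $\hat\xi_t\in\mathcal P$, which may depend on $Y_t$, such that for all $t\geq 1$
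$$\hat\pi_t(f)=\frac{\hat\xi_t(fg_t)}{\hat\xi_t(g_t)},\qquad \mathbb E\,W(\hat\xi_t,\hat\pi_{t-1}K)\le\eta .$$
Its evidence is $\hat p_T=\prod_{t\le T}\hat\xi_t(g_t)$.

If $\hat K$ is $\varepsilon$-close to $K$, then (2) is an $(\varepsilon+\gamma)$-filter with evidence $p_T^\gamma$. Indeed, take $\hat\xi_t=\sum_iw_ip_{t-1}^i\xi_t^i/p_{t-1}^\gamma$.

A *vanishing sequence* consists of true laws $\mathbb P_j\in\mathcal T_{\varepsilon_j}$, $\eta_j$-filters and horizons $T_j$, with $\varepsilon_j\to0$, $\eta_j\to0$ and $T_j\to\infty$.

**Theorem 3.6.** *Along every vanishing sequence, $\mathcal E_{T_j}\to0$ implies $\mathcal D_{T_j}\to0$. The converse implication*
$$\limsup_j\mathcal D_{T_j}\le0\quad\Longrightarrow\quad\mathcal E_{T_j}\to0$$
*holds along every vanishing sequence if and only if the model is detectable.*

The proof is in Appendix C. This result supports the criterion of [8] for any weak nudging scheme. The benchmark must be the evidence of the true system, however, rather than that of the original model.

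*Proof of Theorem 3.2.* Clearly (b) implies (a), and (a) implies (c) by Theorem 3.1.

Assume (c). By Lemmas A.2 and D.1, there are priors $\sigma_n$ such that
$$\sup_\mu S_n(\mu,\sigma_n)\le G_n\to0,$$
with $G_n$ as in Lemma A.2. If $\mu$ and $\nu$ give the same observation law, the triangle inequality yields $S_n(\mu,\nu)\le4G_n$. So the model is detectable.

Next let $x_n$ maximise $D_n(x,\sigma_n)$. The true laws $\mathbb P^{x_n}$, the filters $\pi^{\sigma_n}$ and the horizons $n$ form a vanishing sequence whose error tends to zero. Lemma A.2 and Theorem 3.6 give $C_n/n\le D_n(x_n,\sigma_n)/n\to0$. This proves (d).

Assume (d) and suppose that (b) fails. Then there are $\eta>0$ and $\gamma_j\to0$ with $\mathcal R_\varepsilon(\pi^{\gamma_j})>\eta$ for every $\varepsilon>0$. By Corollary 3.5(a), we can choose $\varepsilon_j\le1/j$, $T_j\ge j$ and $\mathbb P_j\in\mathcal T_{\varepsilon_j}$ such that
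$$\mathcal E_{T_j}>\eta,\qquad \mathcal D_{T_j}\le\log\frac1{1-\gamma_j}+\frac1j. \tag{4}$$
This is a vanishing sequence, which contradicts Theorem 3.6. ∎

*Proof of Theorem 3.3.* If the claim fails, Corollary 3.5(b) gives $\gamma_j\to0$, $T_j\to\infty$, priors, and kernels $\hat K_j$ that are $(1/j)$-close to $K$, for which (4) holds under $\mathbb P^\mu$. This again contradicts Theorem 3.6. ∎

### 3.5 Particle implementation

Keep only the indices $i\le I$ in (2) and renormalise their weights. For each of them run a bootstrap filter, in which $\xi_t^i$ is the empirical measure of $N$ independent draws from $\pi_{t-1}^i\hat KA_t^{\gamma,\nu_i}$.

**Corollary 3.7.** *Consider the setting of Theorem 3.2 with $\Gamma^*=0$, or that of Theorem 3.3. For every $\eta>0$ and every small enough $\gamma$, there are $I,N_0,T_0$ and $\varepsilon>0$ such that the particle algorithm has $\mathcal E_T\le\eta$ for all $N\ge N_0$ and $T\ge T_0$. The bound is uniform over the same true laws or assumed models as in that theorem.*

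*Proof.* The algorithm is an $(\varepsilon+\gamma+e_N)$-filter, where $e_N$ is the supremum, over laws on $\mathcal X$, of the expected $W$-distance to an empirical measure of size $N$. Compactness gives $e_N\to0$.

Use the normalisation (5), and condition on the observations and on the particles at time $s$. Let $Z$ be the exact nudged evidence of the next $n$ observations, started from these particles, and let $\hat Z$ be its particle estimate. Since $g\le1$, the usual decomposition [16] writes $\hat Z-Z$ as a sum of $n$ martingale increments, each of variance at most $1/N$. Both $Z$ and $\hat Z$ lie in $[e^{-L},1]$, where $L$ is the sum of $\ell$ over the window. Hence
$$\mathbb E|\log\hat Z-\log Z|\le\int\min\big\{L,\ e^L\sqrt{n/N}\big\}\,d\lambda^{\otimes n}\longrightarrow0\quad(N\to\infty),$$
uniformly in $s$ and in the laws involved.

So (9), and therefore (3), holds with an extra term that vanishes as $N\to\infty$. Take $I$ at least as large as the index chosen in Corollary 3.5. The argument based on (4) then applies unchanged. ∎

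### 3.6 Gradient ascent nudging

Theorem 3.6 also applies to the gradient nudging of [8], which we use here with a projection after each step.

**Corollary 3.8.** *Let $\mathcal X\subset\mathbb R^{d_x}$ be convex, with the Euclidean metric, and let the model be detectable. Assume that*

*(a) $K(x,\cdot)$ is the law of $f(x,\zeta)$, where $\zeta$ is random and each map $f(\cdot,\zeta)$ is 1-Lipschitz;*

*(b) each $\log g(y|\cdot)$ is concave and has a $\beta$-Lipschitz gradient.*

*Then Theorem 3.2(b) holds for the filter nudged by $\alpha_t(x)=P_{\mathcal X}(x+\gamma\nabla\log g_t(x))$, where $P_{\mathcal X}$ is the projection onto $\mathcal X$.*

*Proof.* For $\gamma\le1/\beta$ and $x,v\in\mathcal X$, the projected gradient inequality [17, Lemma 2.3] reads
$$\log g_t(x)-\log g_t(\alpha_t(v))\le\frac{|x-v|^2-|x-\alpha_t(v)|^2}{2\gamma}.$$
Drive $x_t=f(x_{t-1},\zeta_t)$ and $z_t=\alpha_t(f(z_{t-1},\zeta_t))$ by the same noise. By (a), the resulting bounds telescope, as in dynamic mirror descent [18], and their sum is at most $1/(2\gamma)$. Exponentiating and averaging shows that the nudged evidence from any prior is at least $e^{-1/(2\gamma)}p_n^\mu$, for every $\mu$ and all data.

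Apply this on consecutive blocks of length $n$, with $\mu$ the true filter at the start of the block. Lemma A.1 gives, on $\mathcal T_\varepsilon$,
$$\mathcal D_T\le\frac{\omega_n(\varepsilon)+1/(2\gamma)}n+\frac{nB}T .$$
The algorithm is an $\eta$-filter with $\eta=\int\min\{1,\gamma\max_x|\nabla\log g(y|x)|\}\,\bar g(y)\,\lambda(dy)$, which tends to zero with $\gamma$. Conclude as in (4). ∎

## 4 Examples

### 4.1 Checking the conditions

Let $Y_t=h(X_t)+V_t$, as in Remark 1. The characteristic function of the noise has no zeros, so the observation law determines the law of $(h(X_t))_{t\ge1}$.

*Full observation.* If $h$ is injective, two priors with the same observation law satisfy $\mu K=\nu K$, and their filters coincide. Theorem 3.3 then holds for every Feller kernel and every invariant law.

*Deterministic dynamics.* Let $K(x,\cdot)=\delta_{f(x)}$. Suppose that any two orbits with the same outputs $h(X_t)$, $t\ge1$, approach each other. Then the model is detectable. Indeed, two priors with the same observation law can be coupled so that their orbits $X$ and $X'$ have the same outputs. With common observation noise,
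$$\pi_t^\mu-\pi_t^\nu=\mathbb E[\delta_{X_t}-\delta_{X_t'}\,|\,Y_{1:t}]\to0$$
in mean square.

*Zero capacity.* If $\mathcal X$ is finite, then $C_n\le\log|\mathcal X|$ and $C^*=0$. We also have $C^*=0$ for every map $f$ of zero topological entropy. To see this, let $\nu$ be uniform on a finite set $E$ whose orbits follow all orbits within distance $r$ up to time $n$. Then
$$C_n\le\max_xD_n(x,\nu)\le\log|E|+n\max_{d(u,v)\le r}\mathrm{KL}\big(g(\cdot|u)\,\|\,g(\cdot|v)\big).$$
Divide by $n$, and let $n\to\infty$ and then $r\to0$. In both cases nudging is robust exactly when the model is detectable.

*A positive gap.* The shift on $\{0,1\}^{\mathbb N}$, observed through its first symbol, is detectable. Under the fair Bernoulli law, $\pi_t^{X_0}$ is a point mass, while $\pi_t^\mu$ leaves all later symbols independent and fair. So $\Gamma^*>0$. No algorithm is uniformly robust, but Theorem 3.3 applies.

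### 4.2 Failure without nudging

Rounding a deterministic model to a finite grid is enough to break its Bayesian filter.

**Proposition 4.1.** *Let $K(x,\cdot)=\delta_{f(x)}$, let $\mu$ be invariant and ergodic for every power of $f$, and suppose that $Y_1$ and $Y_2$ are dependent under $\mathbb P^\mu$. There are $\eta,\varepsilon>0$ with the following property. For every measurable map $\hat f$ with finite range and $\sup_xd(\hat f(x),f(x))\le\varepsilon$, and for every prior, the Bayesian filter based on $\hat f$ has $\liminf_T\mathcal E_T\ge\eta$ under $\mathbb P^\mu$.*

*Proof.* Use the normalisation (5). From time 1 onwards the rounded model has finitely many orbits $(z_t)$, each eventually periodic. Its evidence is at most the largest of the products $\prod_{t\le T}g_t(z_t)$.

The observations are ergodic along every arithmetic progression. Hence $T^{-1}\sum_t\log g_t(z_t)$ converges in $L^1$ to an average of terms $\mathbb E^\mu\log g(Y_1|z)$. Each such term is at most $-H_1$, by Gibbs' inequality. Since $H_T\le H_1+(T-1)(H_2-H_1)$,
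$$\liminf_T\mathcal D_T\ge2H_1-H_2=I(Y_1;Y_2)>0 .$$
If no suitable $\eta,\varepsilon$ existed, we could extract a vanishing sequence with $\mathcal E_{T_j}\to0$ and $\mathcal D_{T_j}\ge I(Y_1;Y_2)/2$. This contradicts Theorem 3.6. ∎

An irrational rotation of a circle in the plane, observed in Gaussian noise, satisfies both Proposition 4.1 and Theorem 3.2(d).

**Remark 3.** Gradient nudging cannot replace random search in Theorem 3.2. On $[0,1]$, let $f$ be continuous and nondecreasing, with $f=0$ on $[0,1/3]$ and $f(1)=1$. Observe the state in standard logistic noise. Condition (d) holds. But $|\nabla\log g_t|\le1$, so for $\gamma\le1/3$ the gradient-nudged filter started at $0$ never leaves $[0,1/3]$, even if the true state stays at $1$.

### 4.3 Lorenz 63 model

Let $f$ be the time-$\tau$ map of
$$\dot x_1=10(x_2-x_1),\qquad \dot x_2=28x_1-x_2-x_1x_3,\qquad \dot x_3=x_1x_2-\tfrac83x_3$$
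on a closed forward-invariant ball, and observe only $x_1$, in Gaussian noise. Uniformly on the ball,
$$\frac{\partial(f_2,f_3)}{\partial(x_2,x_3)}=I_2+\tau\begin{pmatrix}-1&-x_1\\ x_1&-8/3\end{pmatrix}+O(\tau^2).$$
This matrix has norm at most $1-\tau+O(\tau^2)$. For small $\tau$, orbits with equal sampled first coordinates therefore approach each other; compare [19]. The model is detectable by Section 4.1.

Theorem 3.3 and Corollary 3.7 now apply to every invariant law. They cover errors in the parameters, time discretisation, rounding and spurious dynamical noise simultaneously, provided the assumed model keeps its states in the ball.

## 5 Conclusions

A compact Feller SSM admits a filter that is robust to misspecified dynamics exactly when its minimal and maximal stationary filters coincide. In that case random search nudging provides one. Nudging brings the evidence up to that of the true system, and detectability turns this into convergence of the filter. For a fixed stationary system, detectability is sufficient.

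The results concern time averages in the weak topology and a correct observation model. The evidence bound is explicit, but we give no rate for the filtering error or for the number of particles. When $\Gamma^*>0$, nudging attains the minimax evidence deficit, but we have not shown that it attains the minimax filtering error.

## Appendix A. Finite windows

In all proofs we replace $\lambda$ by $\bar g\lambda$ and $g$ by $g/\bar g$. Filters, nudges and ratios of evidences are unchanged, and now
$$e^{-\ell(y)}\le g(y|x)\le1,\qquad \int(1+\ell)\,d\lambda=B. \tag{5}$$
In particular, $\mathbb E\,\ell(Y_t)\le B$ for every signal law.

**Lemma A.1.** *The functions $D_n$ and $S_n$ are continuous on $\mathcal P^2$. There is a function $\omega_n$, with $\omega_n(\varepsilon)\to0$ as $\varepsilon\to0$, for which the following holds. If $\mathbb P,\mathbb P'\in\mathcal T_\varepsilon$ have priors $\mu,\mu'$, evidences $p_n,p_n'$ and filters $\pi_t,\pi_t'$, then*
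$$|\mathrm{KL}(p_n\|p_n')-D_n(\mu,\mu')|+\Big|\frac1n\sum_{t=1}^n\mathbb E\|\pi_t-\pi_t'\|^2-S_n(\mu,\mu')\Big|\le\omega_n(\varepsilon).$$

*Proof.* Take laws in $\mathcal T_{\varepsilon_j}$, with $\varepsilon_j\to0$, whose priors converge to $\mu$. Prediction by $K$ and Bayes' rule are continuous on $\mathcal P$. By (1) and induction on $t$, the filters and evidences converge to $\pi_t^\mu$ and $p_t^\mu$ for every $y_{1:t}$.

For two such sequences, both quantities in the statement converge by dominated convergence, since $\lambda$ is finite and $|p_n\log(p_n/p_n')|\le\sum_t\ell(y_t)$. The case $\varepsilon_j=0$ gives continuity. Compactness of $\mathcal P^2$ then gives uniformity. ∎

**Lemma A.2.** *Let $r$ be $D_n$ or $S_n$, and put $V(\mu)=\int r(x,\mu)\,\mu(dx)$. Then $r(\mu,\nu)\le\max_xr(x,\nu)$ and*
$$\min_\nu\max_xr(x,\nu)=\max_\mu V(\mu).$$
*This value is $C_n$ when $r=D_n$. When $r=S_n$, it is $G_n:=\max_\mu\frac1n\sum_{t\le n}\Gamma_t(\mu)$.*

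*Proof.* In both cases,
$$\int r(x,\nu)\,\mu(dx)=V(\mu)+r(\mu,\nu). \tag{6}$$
For $D_n$ this is the chain rule. For $S_n$ it is Pythagoras' theorem, because $\pi_t^\mu=\mathbb E^\mu[\pi_t^{X_0}|Y_{1:t}]$. Identity (6) gives the first claim and shows that $\max_xr(x,\nu)\ge\max V$ for all $\nu$.

Now let $\nu$ maximise the continuous function $V$, and put $\mu_s=(1-s)\nu+s\delta_x$. By (6),
$$V(\nu)\ge V(\mu_s)\ge(1-s)V(\nu)+s\,r(x,\mu_s).$$
Hence $r(x,\mu_s)\le V(\nu)$. Let $s\to0$. ∎

## Appendix B. Proof of Theorem 3.4

### B.1 Preliminary results

A proposal that explains the future data may be rejected because of the current observation. We show that the wait for an acceptance is geometric, and that it can be made independent of the data that follow it.

**Lemma B.1.** *Let the signal have any law. Let $\hat p_n$ be the evidence of the model with kernels $\hat KA_t^{\gamma,\nu}$ and any prior, and let $q_k$ be the evidence of $(\nu,\hat K,g)$. Then*
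$$-\mathbb E\log\hat p_n\le a+\sum_{t=1}^nc(1-c)^{t-1}\,\mathbb E\big[-\log q_n(Y_{t+1:t+n})\big],$$
*where $a=\log\frac1{c\gamma}+\frac Bc+n\log\frac1{1-\gamma}$.*

*Proof.* Let $Z_{0:n}$ be a chain with the assumed prior and kernel $\hat K$, independent of $(X,Y)$. Let $q_k^u$ be the evidence of $(\delta_u,\hat K,g)$, with $q_0^u=1$. Define
$$\rho_t(du)=\frac{q_{n-t}^u(Y_{t+1:n})}{q_{n-t}(Y_{t+1:n})}\,\nu(du),\qquad M_t=\rho_t\big(\{u:g_t(u)\ge g_t(Z_t)\}\big),\qquad L_t=\sum_{j\le t}\ell(Y_j).$$
In the evidence, keep only the histories with no proposal and those with exactly one proposal, which is accepted. By (5),
$$\hat p_n\ge(1-\gamma)^n\,\mathbb E\Big[e^{-L_n}+\gamma\sum_{t=1}^ne^{-L_t}M_t\,q_{n-t}(Y_{t+1:n})\ \Big|\ Y_{1:n}\Big]. \tag{7}$$

Add independent uniform variables $U_1,\dots,U_n$ on $[0,1]$, and consider the decreasing $\sigma$-algebras
$$\mathcal H_t=\sigma(X,Z,Y_{t+1:n},U_{t+1:n}).$$
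Given $\mathcal H_t$, both $\rho_t$ and $Z_t$ are fixed and $Y_t$ has pdf $g(\cdot|X_t)$. Assumption 1 iii) gives $\mathbb E[M_t|\mathcal H_t]\ge2c$. Since $M_t\le1$, it follows that
$$\theta_t:=\mathbb P(M_t\ge c\,|\,\mathcal H_t)\ge c .$$
The event $E_t=\{M_t\ge c,\ U_t\le c/\theta_t\}$ belongs to $\mathcal H_{t-1}$ and satisfies $\mathbb P(E_t|\mathcal H_t)=c$.

Let $\tau$ be the first $t\le n$ for which $E_t$ occurs, with $\tau=\infty$ if there is none. Conditioning successively on $\mathcal H_1,\mathcal H_2,\dots$ gives
$$\mathbb P(\tau=t\,|\,\mathcal H_t)=c(1-c)^{t-1},\qquad \mathbb P(\tau\ge t\,|\,\mathcal H_{t-1})=(1-c)^{t-1}. \tag{8}$$
Inside (7), keep only the term $t=\tau$, or the first term if $\tau=\infty$. Jensen's inequality yields
$$-\mathbb E\log\hat p_n\le n\log\frac1{1-\gamma}+\log\frac1{c\gamma}+\mathbb EL_{\tau\wedge n}-\sum_{t=1}^n\mathbb E\big[\mathbf 1_{\{\tau=t\}}\log q_{n-t}(Y_{t+1:n})\big].$$

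Since $Y_t$ is $\mathcal H_{t-1}$-measurable, (8) gives $\mathbb EL_{\tau\wedge n}\le B/c$. Since $Y_{t+1:n}$ is $\mathcal H_t$-measurable, each indicator may be replaced by $c(1-c)^{t-1}$. Finally, $q_{n-t}(Y_{t+1:n})\ge q_n(Y_{t+1:t+n})$ because $g\le1$. ∎

### B.2 Main proof

Put
$$l_t=-\mathbb E\log\xi_t^i(g_t),\qquad l_t^*=-\mathbb E\log\xi_t^*(g_t),\qquad m_s=-\mathbb E\log q_n(Y_{s+1:s+n}).$$
By (5), $l_t$ and $l_t^*$ lie in $[0,B]$ and $m_s$ lies in $[0,nB]$. Apply Lemma B.1 conditionally on $Y_{1:s}$, with prior $\pi_s^i$, and take expectations:
$$\sum_{t=s+1}^{s+n}l_t\le a+\sum_{t=1}^nc(1-c)^{t-1}m_{s+t}. \tag{9}$$
Sum over $s=0,\dots,T-1$. Each $l_t$ with $n\le t\le T$ appears $n$ times, and each $m_s$ receives total weight at most 1. Therefore
$$n\sum_{t=1}^Tl_t\le Ta+\sum_{s=1}^Tm_s+2n^2B .$$
Moreover, $m_s=\Delta_s+\sum_{t=s+1}^{s+n}l_t^*$, so
$$\sum_{s=1}^Tm_s\le\sum_{s=1}^T\Delta_s+n\sum_{t=1}^Tl_t^*+n^2B .$$
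Combine the two inequalities, divide by $nT$, and use $p_T^\gamma\ge w_ip_T^i$. This gives (3). ∎

## Appendix C. Proof of Theorem 3.6

### C.1 Preliminary results

Let $\Psi_y$ denote the Bayes update by the observation $y$. Define a Markov kernel on $\mathcal P^2$ by
$$QF(\mu,\nu)=\int F\big(\Psi_y(\mu K),\Psi_y(\nu K)\big)\,p_1^\mu(y)\,\lambda(dy).$$
It is Feller, by dominated convergence. With $F_0(\mu,\nu)=\|\mu-\nu\|^2$, the chain rule and the definition of $S_n$ give
$$D_n=\sum_{t=0}^{n-1}Q^tD_1,\qquad S_n=\frac1n\sum_{t=1}^nQ^tF_0. \tag{10}$$

**Lemma C.1.** *Let $F\in C(\mathcal P^2)$. As $\varepsilon+\eta\to0$, the differences*
$$\mathbb EF(\pi_t^*,\hat\pi_t)-\mathbb E\,QF(\pi_{t-1}^*,\hat\pi_{t-1})\quad\text{and}\quad \mathbb E\log\frac{\xi_t^*(g_t)}{\hat\xi_t(g_t)}-\mathbb ED_1(\pi_{t-1}^*,\hat\pi_{t-1})$$
*tend to zero, uniformly over $t$, over $\mathbb P\in\mathcal T_\varepsilon$ and over $\eta$-filters.*

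*Proof.* Let $J(y,\xi,\xi')$ be either $F(\Psi_y\xi,\Psi_y\xi')$ or $\log[\xi(g(y|\cdot))/\xi'(g(y|\cdot))]$. It is continuous in $(\xi,\xi')$, and after scaling $F$ we may assume $|J|\le1+\ell$. Let $m(y,r)$ be its largest variation when each measure moves by at most $r$ in $W$.

Set $\xi=\pi_{t-1}^*K$, $\xi'=\hat\pi_{t-1}K$ and $r=\sqrt{\varepsilon+\eta}\le1$. The event $E=\{W(\hat\xi_t,\xi')>r\}$ has probability at most $r$. The pdf of $Y_t$ is at most 1, so (1) gives
$$\mathbb E\big|J(Y_t,\xi_t^*,\hat\xi_t)-J(Y_t,\xi,\xi')\big|\le\int m(y,r)\,\lambda(dy)+2\,\mathbb E\big[(1+\ell(Y_t))\mathbf 1_E\big].$$
Both terms vanish uniformly as $r\to0$, the first by dominated convergence and the second by uniform integrability.

Given $Y_{1:t-1}$ and the auxiliary randomness, $\xi$ and $\xi'$ are fixed and $Y_t$ has pdf $\xi_t^*(g(y|\cdot))$. Replacing this pdf by $\xi(g(y|\cdot))$ changes $\mathbb EJ(Y_t,\xi,\xi')$ by at most
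$$\int(1+\ell(y))\sup_{W(\mu,\nu)\le\varepsilon}\big|(\mu-\nu)(g(y|\cdot))\big|\,\lambda(dy),$$
which also tends to zero. After the replacement we obtain $\mathbb E\,QF$ or $\mathbb ED_1$, respectively. ∎

### C.2 Main proof

For a vanishing sequence, define
$$\Lambda_j=\frac1{T_j}\sum_{t=0}^{T_j-1}\mathrm{Law}(\pi_t^*,\hat\pi_t).$$
By compactness, it suffices to consider subsequences along which $\Lambda_j$ converges to some $\Lambda$. Lemma C.1 gives
$$\Lambda Q=\Lambda,\qquad \mathcal E_{T_j}\to\Lambda(F_0),\qquad \mathcal D_{T_j}\to\Lambda(D_1).$$
If $\Lambda(F_0)=0$, then $\Lambda$ is carried by the diagonal and $\Lambda(D_1)=0$. This proves the first claim.

Suppose that the model is detectable and $\limsup_j\mathcal D_{T_j}\le0$. Then $\Lambda(D_1)=0$. Invariance and (10) give $\Lambda(D_n)=0$ for every $n$. Thus $\Lambda$-almost every pair of priors gives the same observation law, and $S_n\to0$ almost everywhere. By (10) and bounded convergence,
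$$\Lambda(F_0)=\Lambda(S_n)\to0,$$
so $\mathcal E_{T_j}\to0$.

Finally, suppose that the model is not detectable. Take $\mu,\nu$ with the same observation law, and $T_j\to\infty$ with $S_{T_j}(\mu,\nu)$ bounded away from zero. The true law $\mathbb P^\mu$ and the filter $\pi^\nu$ give a vanishing sequence with zero deficit whose error does not tend to zero. ∎

## Appendix D. Proof of Theorem 3.1

### D.1 Preliminary results

Put
$$a_t(\mu)=\mathbb E^\mu\|\delta_{X_t}-\pi_t^\mu\|^2,\qquad b_t(\mu)=\mathbb E^\mu\|\delta_{X_t}-\pi_t^{X_0}\|^2,$$
so that $\Gamma_t=a_t-b_t$. The function $a_t$ is a minimum, over estimators, of affine functions of $\mu$, and $b_t$ is affine. Hence $\Gamma_t$ is concave. It is continuous by Lemma A.1.

**Lemma D.1.** *If $\mu K=\mu$, then $b_t(\mu)$ is nondecreasing and $\Gamma_t(\mu)$ is nonincreasing. Moreover, $G_n\to\Gamma^*$.*

*Proof.* Let $t\ge k$. Discarding $Y_{1:t-k}$ cannot reduce the mean square error, and revealing $X_{t-k}$ cannot increase it. Hence, for every $\mu$,
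$$a_t(\mu)\le a_k(\mu K^{t-k}),\qquad b_t(\mu)\ge b_k(\mu K^{t-k}).$$
This proves the monotonicity, and it follows that $G_n\ge\Gamma^*$.

Let $\mu_n$ attain $G_n$ and put $\bar\mu_n=\frac1n\sum_{j<n}\mu_nK^j$. The same inequalities and concavity give
$$G_n\le\frac kn+\frac1n\sum_{j<n}\Gamma_k(\mu_nK^j)\le\frac kn+\Gamma_k(\bar\mu_n).$$
Pass to a subsequence along which $G_n$ tends to its upper limit and $\bar\mu_n\to\mu$. Since $K$ is Feller, $\mu$ is invariant. Therefore $\limsup_nG_n\le\inf_k\Gamma_k(\mu)\le\Gamma^*$. ∎

### D.2 Main proof

*Upper bound.* By Lemma A.2, choose $\sigma_n$ with $\max_xS_n(x,\sigma_n)=G_n$. Let $\hat\pi$ be the Bayesian filter of $K$, restarted from $\sigma_n$ every $n$ steps.

Consider the block that starts at time $s$. The true filter $\pi_{s+t}^*$ is the conditional expectation, given $Y_{1:s+t}$, of $\mathbb P(X_{s+t}\in\cdot\,|X_{0:s},Y_{s+1:s+t})$. Apply Jensen's inequality and then Lemma A.1 conditionally on $X_{0:s}$. The average error over the block is at most
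$$\mathbb ES_n(X_s,\sigma_n)+\omega_n(\varepsilon)\le G_n+\omega_n(\varepsilon).$$
Let $\varepsilon\to0$ and then $n\to\infty$, and use Lemma D.1.

*Lower bound.* Fix an algorithm, a prior $\pi_0$, an invariant law $\mu$, a number $\varepsilon\in(0,1)$ and an integer $m$. Draw independently $X_0\sim\pi_0$, $Z\sim\mu$ and a time $\tau$ with
$$\mathbb P(\tau=s)=\varepsilon(1-\varepsilon)^{s-1}\quad(1\le s\le m),\qquad \mathbb P(\tau=\infty)=\eta:=(1-\varepsilon)^m .$$
Let the signal move by $K$, except that $X_\tau$ is drawn afresh from $K^\tau(Z,\cdot)$. Let $\mathbb P_z$ be the law of $(X,Y)$ given $Z=z$.

Given the past of the signal, the probability that $\tau=t$ is at most $\varepsilon$. So $\mathbb P_z$ has prior $\pi_0$ and transition kernels within $\varepsilon$ of $K$ in total variation. Below, $\mathbb E$ also averages over $Z$, and $\pi_t^*$ is the filter of $\mathbb P_Z$.

For $t>m$, let $F_t=\pi_{t-m}^{X_m}(Y_{m+1:t})$. Then $\pi_t^*=\mathbb E[F_t|Z,Y_{1:t}]$, and Pythagoras' theorem gives
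$$\mathbb E\|\hat\pi_t-\pi_t^*\|^2=\mathbb E\|\hat\pi_t-F_t\|^2-\mathbb E\|F_t-\pi_t^*\|^2. \tag{11}$$

We bound the first term from below. Given $\tau=s\le m$, the process $(X_t,Y_t)_{t\ge s}$ has the stationary law and is independent of $Y_{1:s-1}$. The algorithm is then a function of stationary observations and independent noise. Hence
$$\mathbb E\big[\|\hat\pi_t-F_t\|^2\,\big|\,\tau=s\big]\ge\mathbb E^\mu\|\pi_t^\mu-F_t\|^2=a_t(\mu)-b_{t-m}(\mu)\ge\Gamma(\mu). \tag{12}$$

For the second term, Lemma D.1 gives
$$\mathbb E^\mu\|F_t-\pi_t^{X_0}\|^2=b_t(\mu)-b_{t-m}(\mu)\to0 .$$
We transfer this to the perturbed law. Given $\tau=s\le m$, the pair $(Z,X_m)$ has the law of $(X_0,X_m)$ under $\mathbb P^\mu$. Under both laws, $Y_{1:m}$ has a strictly positive conditional pdf given this pair, and the later observations have the same conditional law. So the law of $(Z,X_m,Y_{1:\infty})$ given $\tau=s$ is absolutely continuous with respect to the law of $(X_0,X_m,Y_{1:\infty})$ under $\mathbb P^\mu$.

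It follows that $\|F_t-\pi_t^Z(Y_{1:t})\|\to0$ in probability on $\{\tau\le m\}$. Since $\pi_t^*$ is the best mean square approximation of $F_t$ by a function of $(Z,Y_{1:t})$,
$$\limsup_t\mathbb E\|F_t-\pi_t^*\|^2\le\eta. \tag{13}$$

Combining (11)–(13), and applying the reverse Fatou lemma to the bounded errors $\mathcal E_T(\mathbb P_z)$, we obtain
$$\sup_z\limsup_T\mathcal E_T(\mathbb P_z)\ge\limsup_T\int\mathcal E_T(\mathbb P_z)\,\mu(dz)\ge(1-\eta)\Gamma(\mu)-\eta .$$
Let $m\to\infty$ and take the supremum over invariant $\mu$. This proves the second claim of the theorem, and with it $\mathcal R_\varepsilon(\hat\pi)\ge\Gamma^*$. ∎
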